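# How Many Minimum Impurity Partitions Does a Scan of the Trade-off Parameter Meet?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitions of small impurity $F$ under a concave output constraint $C$ are found by minimizing $\beta F+C$ and scanning $\beta$. We ask how many optimal partitions the scan can meet for $M$ data points, $N$ classes and at most $K$ cells. Hyperplane separation leaves $M^{O(NK)}$ candidates, and one might expect a single parameter to select very few of them. We show that for $N\ge4$ it can select $M^{\Omega(NK)}$, for every smooth impurity and constraint with negative curvature. Four classes are necessary for the exponent to grow linearly in $K$. For $N=3$ it lies between $\sqrt K-3$ and $O(K/\log\log K)$, and for $N=2$ it equals $\lceil\log_2K\rceil$. As a consequence, the deterministic information bottleneck with four classes can have $2^{\Omega(M/\log M)}$ phase transitions.

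## I. Introduction

Decision trees, channel quantizers and clustering methods all group observations so that each group is informative about a hidden class. Nguyen and Nguyen [1] added a concave cost on the output distribution to this problem. Their formulation contains the deterministic information bottleneck (DIB) [2] and entropy-constrained vector quantization [3]. They showed that optimal partitions are hard and are cut out by hyperplanes, as in the unconstrained case [4]. To meet a prescribed rate, they scan all values of a trade-off parameter $\beta$. This raises the question of how many partitions such a scan has to visit.

Counting hyperplane-separated partitions gives the upper bound $M^{O(NK)}$ [5]. This count makes no use of the fact that the objective is fixed up to one scalar. For the DIB, the changes of the optimum are first-order phase transitions [6]. Tan, Tegmark and Chuang [7] observed polynomial growth of the whole Pareto frontier in experiments. They also noted that all partitions can be Pareto optimal when $N=M$, but that frontier lies on a line and has a single transition.

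For $N=2$, the optimization is a shortest path problem [8], [9]. Parametric shortest paths have at most quasi-polynomially many breakpoints [10], and this order is attained when the edge weights can be chosen freely [11]–[13]. Exponentially long solution paths are known for other problems, such as minimum cuts [11] and support vector machines of growing dimension [14]. We know of no published lower bound of this kind for impurity partitions, where the costs cannot be chosen freely and the dimension is fixed.

In this paper, we study the exponent of $M$ in the worst-case count and obtain the following.

| Classes | Exponent of $M$ |
|---|---|
| $N\ge4$ (with $K\ge 6$) | between $NK/99$ and $NK$ |
| $N=3$ | between $\lfloor\sqrt K\rfloor-2$ and $O(K/\log\log K)$ |
| $N=2$ | exactly $\lceil\log_2K\rceil$ |

Thus, from four classes on, one parameter and one fixed objective already attain the hyperplane bound, up to an absolute constant in the exponent. With fewer classes they cannot, although there are still at least on the order of $M^{K-1}$ candidates.

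Our main tool realizes a class of discrete quadratic minimization problems inside the partition problem, for any smooth curved impurity and constraint. We apply it to forms that read off the digits of the parameter, an idea that goes back to [11], [12]. A related dependence on the dimension is known for the running time of clustering under a complexity hypothesis [15]. Our bounds are unconditional.

## II. Problem Formulation

### A. Impurity and output constraint

A *source* is a joint distribution $p$ of a class $X$ with $N$ values and an observation $Y$ with $M$ values. Each value $y$ of $Y$ is a *data point*. It has a positive mass and a posterior $p_{X|y}$ in the simplex of dimension $N-1$. A partition assigns the data points to cells $Z_1,\dots,Z_K$, some of which may be empty. With $v_i$ the mass of $Z_i$, put
$$F=\sum_{i:\,v_i>0}v_i\,f(p_{X|Z_i}),\qquad C=\sum_i g(v_i).$$
Here $f$ and $g$ are real concave functions, and we normalize $g(0)=0$. Our upper bounds need no further assumption.

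**Definition 1.** The pair $(f,g)$ is *regular* if

1. $f$ is $C^2$ with negative definite Hessian near some interior point of the simplex, and
2. $g$ is $C^2$ on $(0,1)$ with $g''<0$.

The function $g$ is *steep* if $g(v)/v\to\infty$ as $v\to0$.

Entropy and the Gini index both form regular pairs with $g(v)=-v\log v$, and this $g$ is steep.

### B. Number of optimal partitions

The function
$$L(\beta)=\min_{\text{partitions}}\,[\beta F+C],\qquad\beta>0,$$
is concave and piecewise linear. Let $B(p,K)$ be its number of linear pieces. This is the length of the shortest list that contains an optimal partition for every $\beta$. For fixed $f$ and $g$, let $B_N(M,K)$ be the maximum of $B(p,K)$ over sources with $N$ classes and at most $M$ data points. The exponent in the table above is
$$\chi_N(K)=\limsup_{M\to\infty}\frac{\log B_N(M,K)}{\log M}.$$

## III. Solution Approach

### A. Hyperplane separation

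Call a labeling of the data points *separated* if there are linear functionals $\varphi_1,\dots,\varphi_K$ on $\mathbb R^N$ such that each $y$ receives the unique label $i$ minimizing $\varphi_i(p_{X|y})$. Its cells have pairwise disjoint convex hulls in the simplex. The following facts are standard (see [4], [5]).

**Proposition 1.**

1. If $A_1,\dots,A_s\subset\mathbb R^D$ have at most $T$ elements each, then the convex hull of $A_1+\dots+A_s$ has at most $(sT^2)^D$ vertices.
2. There are at most $(MK^2)^{NK}$ separated labelings, and for each $\beta$ one of them is optimal. Hence $\chi_N(K)\le NK$.

*Proof.* A vertex is the sum of the minimizers over $A_1,\dots,A_s$ of a generic linear functional. These minimizers are constant on each region of an arrangement of at most $s\binom T2$ hyperplanes, and there are at most $(sT^2)^D$ regions.

For the second claim, let $A_y\subset\mathbb R^{NK}$ consist of the $K$ vectors that have $p_{(X,y)}$ in one block and zero in the others. The objective is a concave function of $p_{(X,Z)}\in\sum_yA_y$, so it is minimized at a vertex. The labelings selected by generic functionals are exactly the separated ones. ∎

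### B. From quadratic forms to sources

We will fix the cells by heavy data points and place light data points near the boundaries between them. The following object describes how the light points interact.

**Definition 2.** A *network* in $\mathbb R^d$ has distinct *sites* $c_1,\dots,c_k$ with $k\ge2$, real numbers $\eta_1,\dots,\eta_k$, and finitely many *ports*. Each port $e$ has:

- two distinct sites, its *head* and its *tail*;
- a location $\xi_e$, equidistant from these two sites and strictly farther from all others;
- a finite nonempty set $S_e\subset\mathbb R$ and a weight $\alpha_e>0$.

Let $\sigma_{ie}$ be $1$ if $c_i$ is the head of $e$, $-1$ if it is the tail, and $0$ otherwise. The *energy* of $u\in\prod_eS_e$ is
$$E_\lambda(u)=\sum_e\alpha_eu_e^2-\sum_i\Big|\sum_e\sigma_{ie}u_e(\xi_e-c_i)\Big|^2+\lambda\sum_{i,e}\eta_i\sigma_{ie}u_e .\tag{1}$$
A *winner* is a vector $u$ that is the unique minimizer of $E_\lambda$ for some $\lambda\in\mathbb R$. The *size* of the network is $k+\sum_e(|S_e|-1)$.

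Adding distant sites without ports does not change the energy. We always compare finitely many vectors at finitely many values of $\lambda$. Therefore all error terms below are uniform, and unique minimizers survive small perturbations.

**Theorem 1.** Let $(f,g)$ be regular. Suppose that a network in $\mathbb R^{N-1}$ has $k$ sites, size $M$ and $w$ winners. Then some source $p$ with $N$ classes and $M$ data points has $B(p,k)\ge w$. If $g$ is steep, then $B(p,K)\ge w$ for every $K\ge k$.

*Proof.* Fix one value of $\lambda$ for each winner. We choose $\rho>0$ small, and then $\varepsilon>0$ small depending on $\rho$.

*Step 1: rescaling.* Take affine coordinates on the simplex in which the point of Definition 1 is the origin and $\nabla^2f(0)=-2I$. Put
$$f_\rho(x)=\rho^{-2}\,[f(\rho x)-f(0)-\rho\nabla f(0)\cdot x].$$
As $\rho\to0$, $f_\rho\to-|x|^2$ in $C^2$ on every ball. Say that a data point is *at* $x$ if its posterior is $\rho x$.

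An affine part of $f$ contributes equally to all partitions. So we may minimize $\Phi=F_\rho+\gamma C$, where $F_\rho$ is the impurity defined by $f_\rho$ and $\gamma=1/(\beta\rho^2)$. We use the values
$$\gamma=\rho+\varepsilon k\lambda/\rho>0 .$$

Since $\sum_i\sigma_{ie}=0$, we may assume $\sum_i\eta_i=0$. Put $W_i=1/k+\rho\eta_i/g''(1/k)$. Then $\sum_iW_i=1$, and
$$\eta_i^\rho:=[g'(W_i)-g'(1/k)]/\rho\to\eta_i .$$
Define the affine functions
$$D_i(x)=f_\rho(c_i)+\nabla f_\rho(c_i)\cdot(x-c_i)+\rho g'(W_i),$$
which are the distances in the optimality condition of [1]. They converge to $|x-c_i|^2-|x|^2$. Hence there are points $\xi_e^\rho\to\xi_e$ at which $D_{\rm head}=D_{\rm tail}$ and every other $D_i$ is strictly larger.

*Step 2: the source.* Let $V_e(u)=\alpha_eu^2+\alpha_e'u$, with $\alpha'_e$ specified in Step 4. Write $S_e=\{s_0<s_1<\cdots\}$. For each $t\ge1$, place a *light* point of mass $\varepsilon(s_t-s_{t-1})$ at a location $\xi_e^\rho+O(\varepsilon)$ where
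$$D_{\rm head}-D_{\rm tail}=\varepsilon k\,\frac{V_e(s_t)-V_e(s_{t-1})}{s_t-s_{t-1}} .\tag{2}$$
Let $\varepsilon\mu$ be the total light mass. Place a *heavy* point of mass $W_i-\varepsilon\mu/k$ at each $c_i$. This gives $M$ data points.

*Step 3: shape of an optimum.* Let $\varepsilon\to0$ and then $\rho\to0$. Up to a common constant, $\Phi$ tends to the within-cell variance of the uniform distribution on the sites. Thus an optimum puts the heavy points in different cells.

If $K=k$, there are no other cells. If $K>k$ and $g$ is steep, a further nonempty cell has mass $v=\Theta(\varepsilon)$. It costs $\gamma g(v)\gg\varepsilon$ and saves only $O(\varepsilon)$. In both cases, an optimum has exactly one cell for each site.

Consider any such partition. Write the mass of cell $i$ as $W_i+\varepsilon\nu_i$, and its first moment about $c_i$ as $\varepsilon m_i$. Taylor's theorem and $\sum_i\nu_i=0$ give
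$$\begin{aligned}\Phi={}&\text{const}+\sum_{y\text{ light}}\operatorname{mass}(y)\,D_{\operatorname{cell}(y)}(y)\\&+\varepsilon^2\sum_i\Big[\frac{m_i^{\top}\nabla^2f_\rho(c_i)\,m_i}{2W_i}+k\lambda\eta_i^\rho\nu_i+\frac\rho2g''(W_i)\nu_i^2\Big]+o(\varepsilon^2),\end{aligned}\tag{3}$$
where the constant does not depend on the partition. Sending a light point anywhere but to the head or tail of its port costs $\Omega(\varepsilon)$, so no optimum does this.

*Step 4: the second-order term.* Let $A_e$ be the set of indices $t$ sent to the head of $e$, and put
$$u_e=s_0+\sum_{t\in A_e}(s_t-s_{t-1}).$$
Port $e$ gives mass $\varepsilon(u_e-\min S_e)$ to its head and $\varepsilon(\max S_e-u_e)$ to its tail. Hence $\nu_i=\sum_e\sigma_{ie}u_e+\text{const}$, and
$$m_i\to\sum_e\sigma_{ie}u_e(\xi_e-c_i)+o_i,$$
where the vector $o_i$ depends only on the network. Choose $\alpha_e'=2\sum_i\sigma_{ie}(\xi_e-c_i)\cdot o_i$.

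By (2) and (3), differences of $\Phi/(k\varepsilon^2)$ between these partitions converge, as $\varepsilon\to0$ and then $\rho\to0$, to differences of
$$\sum_e\sum_{t\in A_e}[V_e(s_t)-V_e(s_{t-1})]-\sum_i\Big|\sum_e\sigma_{ie}u_e(\xi_e-c_i)+o_i\Big|^2+\lambda\sum_{i,e}\eta_i\sigma_{ie}u_e.\tag{4}$$
If every $A_e$ is an initial segment, then $u\in\prod_eS_e$ and (4) equals $E_\lambda(u)$ plus a constant.

Let $\bar V_e$ be the piecewise linear interpolant of $V_e$ on $S_e$. Its slopes strictly increase. Therefore the sum over $t\in A_e$ is at least $\bar V_e(u_e)-V_e(s_0)$, with equality only if $A_e$ is an initial segment. Substituting these lower bounds in (4) gives a function of $u$ that is concave on each box of the grid $\prod_eS_e$. It is therefore nowhere below its minimum on the grid. So only initial segments can minimize (4).

It follows that each winner gives a partition that is the unique optimum, up to relabeling, at some $\beta$. Different winners give different partitions, and hence different pieces of $L$. ∎

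### C. Four or more classes

Fix positive integers $n$ and $m$, and put $b=4n$. For a digit string $r\in\{1,\dots,n\}^m$, let $\lambda(r)=\sum_jr_jb^{-j}$. Then
$$\tau_j:=b^j\lambda(r)-\sum_{i<j}b^{j-i}r_i\in[r_j,\,r_j+\tfrac13],\tag{5}$$
so $r_j$ is the unique integer nearest to $\tau_j$.

**Proposition 2.** For variables $z_j^+\in\{1,\dots,n\}$ and $z_j^-\in\{-n,\dots,-1\}$, let
$$\begin{aligned}P_\lambda={}&\sum_{j=1}^m\delta^j\big[(z_j^+)^2+(z_j^-)^2-2\lambda b^j(z_j^+-z_j^-)\big]\\&-2\sum_{i<j}\delta^jb^{j-i}(z_j^+z_i^-+z_j^-z_i^+)+R .\end{aligned}$$
Here $R$ is any quadratic form in which a product of variables with indices $i,j$ has coefficient $o(\delta^{\max(i,j)})$ as $\delta\to0$. For small $\delta>0$ and every $r$, the unique minimizer of $P_{\lambda(r)}$ is $z^\pm=\pm r$.

*Proof.* Take a minimizer, and suppose that $z_i^\pm=\pm r_i$ for all $i<j$. With the other variables fixed, $\delta^{-j}P_{\lambda(r)}$ depends on $z_j^\pm$ as $(z_j^\pm\mp\tau_j)^2+\text{const}+o(1)$. By (5), $z_j^\pm=\pm r_j$. Induction on $j$ completes the proof. ∎

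**Theorem 2.** Let $(f,g)$ be regular, $N\ge4$ and $K\ge6$. Put
$$q=\max\{1,\lfloor(N-4)/3\rfloor\},\qquad t=\lfloor K/6\rfloor,\qquad m=qt .$$
Then $B_N(M,K)\ge n^m$ whenever $M\ge nNK\log_2(NK)$. Consequently,
$$NK/99\le\chi_N(K)\le NK .$$

*Proof.* We build a network whose energy simulates $P_\lambda$.

*Step 1: writing $P_\lambda$ with few squares.* Halve the interval $\{1,\dots,m\}$ recursively. This produces $m-1$ splits $(I,J)$, with $I$ to the left of $J$. Each pair $i<j$ lies in exactly one $I\times J$, and each index takes part in at most $\lceil\log_2m\rceil$ splits. For each split, put $s=\max I+\frac12$ and form the two squares
$$\Big(\sum_{i\in I}\delta^{s/2}b^{-i}z_i^{\mp}+\sum_{j\in J}\delta^{j-s/2}b^jz_j^{\pm}\Big)^2 .$$
Products between $I$ and $J$ have coefficient $2\delta^jb^{j-i}$. Products within $I$ have order $\delta^s$, and products within $J$ have order $\delta^{j+j'-s}$. The last two kinds are admissible in $R$.

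Index the $2m$ variables by $\nu$, with digit index $j(\nu)$, and index the squares by $h$. We can now fix $\delta$ so that the conclusion of Proposition 2 holds for
$$P_\lambda=\sum_\nu\delta^{j(\nu)}z_\nu^2-\sum_h\Big(\sum_\nu a_{h\nu}z_\nu\Big)^2-2\lambda\sum_j\delta^jb^j(z_j^+-z_j^-).\tag{6}$$
There are fewer than $2m$ squares. All $a_{h\nu}$ are nonnegative, and at most $2m\lceil\log_2m\rceil$ are nonzero.

*Step 2: geometry.* We use the classical Voronoi diagram of points on two skew lines. In $\mathbb R^3\times\mathbb R^{N-4}$, place sites at $(\ell i,0,1;0)$ and $(0,\ell j,-1;0)$, for integers $i,j$ and a small $\ell>0$. For every $\omega\in\mathbb R^{N-4}$, the point
$$\big(\ell i,\ \ell j,\ \ell^2(j^2-i^2)/4;\ \omega\big)$$
is equidistant from site $i$ of the first line and site $j$ of the second, and is strictly farther from the others. So any such pair can be joined by ports. We put all heads on the first line.

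As $\ell\to0$, the middle term of (1) tends to
$$-\sum_{\text{sites}}\Big|\sum_{e\text{ at the site}}u_ew_e\Big|^2,\qquad w_e=(1,\omega_e)\in\mathbb R^{N-3}.\tag{7}$$
We choose $\ell$ last. It therefore suffices to work with (7), for arbitrary vectors $w_e$ with first coordinate $1$.

*Step 3: ports.* On the first line, take $2t$ *home* sites. Each hosts $q$ variables of the same sign. On the second line, take a private *partner* for each home site, and $2t$ further sites that host at most $q$ squares each. Number the variables or squares hosted at each site from $1$ upward, and denote these numbers by $[\nu]$ and $[h]$. Let $T$ be large.

- Each variable $\nu$ has a *main* port between its home and the partner, with value $T_\nu z_\nu$, where $T_\nu=T(\delta b)^{j(\nu)}$.
- Each nonzero $a_{h\nu}$ has a *copy* port between the home of $\nu$ and the site of $h$. Its value is $\kappa^{-1/2}a_{h\nu}z_{h\nu}$, where the new variable $z_{h\nu}$ has the same range as $z_\nu$.

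If $q=1$, take $\kappa=\theta=1$ and $w_e=(1,0,\dots,0)$ for all ports.

If $q\ge2$, take $\kappa=q+1$ and $\theta=T^{-1/2}$. Choose orthogonal vectors $\pi_0,\dots,\pi_q\in\mathbb R^{q+1}$, each with first coordinate $1$ and squared norm $\kappa$; a rotated multiple of the standard basis will do. With $\mathbf e_1,\dots,\mathbf e_q$ the standard basis of $\mathbb R^q$, set
$$w_\nu=(\pi_0,\ \mathbf e_{[\nu]},\ \zeta_\nu),\qquad w_{h\nu}=(\pi_{[h]},\ \theta\mathbf e_{[\nu]},\ 0),$$
where $\zeta_\nu\in\mathbb R^q$ is chosen below. This uses $3q+1\le N-3$ coordinates.

*Step 4: energy.* Expression (7) has four kinds of terms.

1. The sites hosting squares give $-\sum_h(\sum_\nu a_{h\nu}z_{h\nu})^2+o(1)$ as $T\to\infty$.
2. Products of a main port and a copy port give $-2\sum J_{h\nu}z_\nu z_{h\nu}$, where $J_{h\nu}=\theta T_\nu\kappa^{-1/2}a_{h\nu}\to\infty$. Using the weights $\alpha_e$, we complete this to $\sum J_{h\nu}(z_\nu-z_{h\nu})^2$.
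3. Products of copy ports at a home site have bounded coefficients. When all $z_{h\nu}=z_\nu$, they make up a negative semidefinite form in the variables hosted there.
4. Products of main ports give $-2\sum T_\nu T_{\nu'}(w_\nu\cdot w_{\nu'})z_\nu z_{\nu'}$, summed over ordered pairs with a common home, including $\nu=\nu'$.

A Gram matrix of $q$ vectors in $\mathbb R^q$ can have any prescribed symmetric off-diagonal entries, since its diagonal can be taken large. Choose the $\zeta_\nu$ so that the mixed terms in item 4 cancel those of the form in item 3. For $q=1$ there are no such terms. The diagonal coefficients of both forms are nonpositive. We increase the weights of the main ports to cancel them and to add $\delta^{j(\nu)}z_\nu^2$. All weights are then positive. Finally, put $\eta=\pm2/T$ at the partners of the homes of the variables $z^\pm$, and $\eta=0$ elsewhere.

The energy is now $\sum J_{h\nu}(z_\nu-z_{h\nu})^2+G_T$. Here $G_T$ stays bounded as $T\to\infty$, and equals (6) up to $o(1)$ when all $z_{h\nu}=z_\nu$. For large $T$ there are therefore at least $n^m$ winners.

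Pad the network from $6t$ to $K$ sites. Since $m\le NK/18$, its size is at most
$$K+2m(1+\lceil\log_2m\rceil)(n-1)\le nNK\log_2(NK).$$
Theorem 1 gives the first claim. The second follows from $q\ge N/9$, $t\ge K/11$ and Proposition 1. ∎

### D. Three classes

In the plane, two chains of ports can cross inside a cell, because they move its centroid in orthogonal directions.

**Theorem 3.** Let $(f,g)$ be regular, $K\ge9$ and $m=\lfloor\sqrt K\rfloor-2$. Then $B_3(M,K)\ge n^m$ whenever $M\ge2Kn$.

*Proof.* Take the sites $(2i,2j)$ for $0\le i,j\le m+1$, a small $\theta>0$, and the following ports.

- For $0\le i\le m$ and $1\le j\le m$, a row port $u_{ij}\in\{1,\dots,n\}$ has head $(2i,2j)$, tail $(2i+2,2j)$ and location $(2i+1,\,2j+\theta t_{ij})$.
- For $1\le i\le m$ and $0\le j\le m$, a column port $u'_{ij}\in\{-n,\dots,-1\}$ has head $(2i,2j)$, tail $(2i,2j+2)$ and location $(2i,2j+1)$.

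At an interior site, the vector squared in (1) is
$$\big(u_{ij}+u_{i-1,j},\ \ u'_{ij}+u'_{i,j-1}+\theta(t_{ij}u_{ij}-t_{i-1,j}u_{i-1,j})\big).$$
A boundary site with a port of value $u$ contributes $-u^2+O(\theta^2)$ to the energy. Give weight $3$ to the two end ports of each row and column, and weight $4$ to the rest. At $\theta=0$ and $\eta=0$, the energy is
$$\sum_{i,j=1}^m\big[(u_{ij}-u_{i-1,j})^2+(u'_{ij}-u'_{i,j-1})^2\big].$$
Its minimizers are the vectors with $u_{ij}=z_j^+$ and $u'_{ij}=z_i^-$. On these vectors, the term of order $\theta$ is
$$-4\theta\sum_{i,j=1}^m(t_{ij}-t_{i-1,j})\,z_j^+z_i^- .$$

Choose the $t_{ij}$ so that this is $\theta$ times the bilinear part of $P_\lambda$, with $R=0$. Add $\theta\delta^j$ to the weight of one port in row $j$ and one in column $j$. Set $\eta=-2\theta\delta^jb^j$ at $(0,2j)$, $\eta=2\theta\delta^jb^j$ at $(2j,0)$, and $\eta=0$ elsewhere.

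The energy is then $\theta P_\lambda+O(\theta^2)$ on these vectors and at least $1-O(\theta)$ on all others. By Proposition 2, there are at least $n^m$ winners. After padding to $K$ sites the size is at most $2Kn$, and Theorem 1 applies. ∎

We next show that the linear growth in Theorem 2 is impossible in the plane. Planar separators are a known tool for Voronoi partitions [15], [16]. The difficulty here is that a cell with many neighbors has too many possible shapes to enumerate. We handle those cells by concavity instead.

**Theorem 4.** For all concave $f$ and $g$, $\chi_3(K)=O(K/\log\log K)$ as $K\to\infty$, with an absolute constant.

*Proof.* We use two published facts.

- Take at most $K$ disjoint segments inside a box, whose endpoints have distinct abscissae. From each endpoint, draw a vertical wall up and down to the next segment or to the box. This cuts the box into at most $3K+1$ trapezoids, each determined by at most four segments [17, Ch. 6].
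- From a planar graph on $n$ nodes, one can delete $O(n/\sqrt r)$ nodes so that all remaining components have at most $r$ nodes [18].

Fix a source and identify its data points with their posteriors. Choose axes so that distinct posteriors have distinct abscissae. We describe each separated labeling $Q$ by a short *template*, and then count the optima that fit a template.

*Step 1: a planar graph.* The *spine* of a nonempty cell of $Q$ joins its leftmost and rightmost points. If these coincide, use a very short horizontal segment centered there, of a length depending only on the source. The spines are disjoint, and each has at most $M^2$ possibilities. Form their trapezoids.

The vertical segment from a data point to its own spine lies in the convex hull of its cell, so it meets no other spine. Hence every data point lies in a closed trapezoid that has its own spine as top or bottom. A data point off its spine lies in the interior of that trapezoid. In particular, a closed trapezoid contains data points of at most four labels.

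Let $\Gamma$ be the graph whose nodes are the trapezoids and the spines. Join two trapezoids if they share a piece of wall, and join each trapezoid to its top and bottom spines. Then $\Gamma$ is planar and has at most $5K$ nodes. The degrees of the spines sum to at most $8K$.

*Step 2: small components.* Let $s$ be the largest integer with $s^{5^s}\le K$. Then $s=\Theta(\log\log K)$, and we may assume $s\ge2$. For some $D\in\{s^{5^i}:0\le i<s\}$, the spines with degree in $(D,D^5]$ have total degree at most $8K/s$. Note that $D\ge s$ and $D^5\le K$. Call the spines of degree above $D^5$, and their labels, *hubs*. Their number is $h\le8K/D^5$.

Remove all spines of degree above $D$, and apply the separator theorem with $r=D^4$. It deletes $O(K/D^2)$ nodes. Let $S$ consist of:

- the trapezoids in the separator;
- the trapezoids adjacent to a spine in the separator;
- the trapezoids adjacent to a spine with degree in $(D,D^5]$.

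Then $|S|=O(K/D+K/s)=O(K/s)$. Let $\Gamma'$ be $\Gamma$ with $S$ and the hubs deleted. Its components have at most $D^4$ nodes, because the spines mentioned in the list have become isolated.

*Step 3: templates.* Let $U$ be the union of the hub spines and the closed trapezoids in $S$. Take a point $x$ of the box outside $U$. No trapezoid containing $x$ is in $S$. Two consecutive trapezoids around $x$ share either a piece of wall or a spine through $x$, and such a spine is not a hub. So all trapezoids containing $x$ lie in one component of $\Gamma'$. This component is a locally constant function of $x$. It is therefore constant on each of the at most $3K+1$ connected parts of the box minus $U$.

This divides the data points outside $U$ into at most $5K$ *groups*, indexed by the components of $\Gamma'$. Say that a group *permits* the labels of the top and bottom spines of its trapezoids. By Step 1, $Q$ uses only permitted labels in each group. A group permits at most $2D^4$ labels, and a label that is not a hub is permitted by at most one group.

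The template of $Q$ records:

1. the hub spines and the trapezoids in $S$;
2. the labels of the data points in $U$;
3. the hub labels, the assignment of connected parts to groups, and the labels permitted by each group.

Item 1 has $M^{O(h+|S|)}$ possibilities. The same holds for item 2, up to a factor depending only on $K$, because it is a separated labeling with at most $h+4|S|$ labels. Given item 1, the number of possibilities for item 3 is bounded in terms of $K$. So there are $O_K(M^{O(K/s)})$ templates.

*Step 4: optima that fit a template.* A *completion* of a template labels the data points in $U$ as recorded, and gives each group any separated labeling by its permitted labels. Every completion is a partition into at most $K$ cells, and $Q$ is a completion of its own template. By Proposition 1, each group has at most $T=(MK^2)^{6D^4}$ options.

Attach to each option a vector in $\mathbb R^{3h+2}$. It lists the joint probabilities that the option gives to the $h$ hubs. It also lists the contributions to $F$ and to $C$ of the non-hub cells permitted by the group, including their recorded points in $U$. For each $\beta$, the objective of a completion is a concave function of the sum of these vectors. By Proposition 1, a list of at most $(5KT^2)^{3h+2}$ completions contains a best completion for every $\beta$.

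The union of these lists over all templates contains an optimal partition for every $\beta$. Therefore
$$\chi_3(K)\le O(K/s)+12D^4(3h+2)=O(K/s+K/D)=O(K/s).\qquad∎$$

### E. Two classes

The upper bound below is Gusfield's halving argument [10], as presented in [13]. The digit construction of [12], [13] triples the number of layers for each new digit. To match the upper bound, we need to only double it, and to use a quadratic form.

**Theorem 5.** Let $(f,g)$ be regular, $K\ge2$ and $m=\lceil\log_2K\rceil$. Then
$$\lfloor M/(Km)\rfloor^m\le B_2(M,K)\le(2M)^m .$$

*Proof.* By Proposition 1, we may restrict to cells that are intervals in the order of the posteriors. Let $T(K)$ be the largest number of pieces of the optimal cost of splitting an interval of the data into at most $K$ intervals. This cost is a minimum, over at most $M$ cut positions, of a sum of two such costs with $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$ intervals. Hence
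$$T(K)\le M\,[T(\lceil K/2\rceil)+T(\lfloor K/2\rfloor)],\qquad T(1)=1,$$
which gives the upper bound.

For the lower bound, let $n=\lfloor M/(Km)\rfloor\ge1$ and $H=2^{m-1}$. Take variables $z_0,\dots,z_{H-1}\in\{1,\dots,mn\}$, and put $G_{a,j}=z_{a+2^{j-1}}^2-z_a^2$. For $1\le k<m$, define
$$E^{(k)}=\sum_a\Big[(z_{a'}-z_{a'-1})^2-2\lambda b^k(z_{a'}-z_a)+\sum_{j<k}(1+b^{k-j})(G_{a',j}-G_{a,j})\Big],$$
where $a$ runs over the multiples of $2^k$ in $[0,H)$ and $a'=a+2^{k-1}$. Also define
$$E^{(m)}=z_0^2-2\lambda b^mz_0+\sum_{j<m}b^{m-j}G_{0,j}.$$

Let $\lambda=\lambda(r)$. For an integer $i=\sum_ji_j2^{j-1}$ written in binary, put $r\langle i\rangle=\sum_ji_jr_j$. Call $z$ *$k$-correct* if $z_{a+i}=z_a+r\langle i\rangle$ whenever $2^k$ divides $a$ and $0\le i<2^k$. Every vector is $0$-correct. The feasible vector $z_i^*=r_m+r\langle i\rangle$ is $k$-correct for all $k<m$.

On $(k-1)$-correct vectors, each $G$ that occurs in $E^{(k)}$ satisfies $G_{a,j}=2r_jz_a+r_j^2$. Moreover, for $k<m$ we have $z_{a'-1}=z_a+\sum_{j<k}r_j$. Each bracket in $E^{(k)}$ therefore equals $(z_{a'}-z_a-\tau_k)^2$ plus a constant. By (5), the minimizers of $E^{(k)}$ among these vectors are exactly the $k$-correct vectors. Likewise, $E^{(m)}=(z_0-\tau_m)^2+\text{const}$ on $(m-1)$-correct vectors. Thus, for small $\delta$, $z^*$ is the unique minimizer of $\sum_k\delta^kE^{(k)}$. Different strings $r$ give different vectors $z^*$.

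This sum has the form
$$\sum_iA_iz_i^2-2\sum_{i\ge1}J_iz_{i-1}z_i+\lambda\sum_ih_iz_i,$$
with $A_i=\delta+O(\delta^2)>0$ and $J_i>0$. To realize it, take sites $c_i=2i$ for $0\le i\le H$. For $0\le i<H$, put a port at $2i+1$ with head $c_i$, tail $c_{i+1}$ and value $u_i=s_iz_i$. Choose the scales $s_i>0$ so that $s_{i-1}s_i=J_i$. The middle term of (1) is $-2\sum u_i^2-2\sum u_{i-1}u_i$. Setting $\alpha_i=2+A_i/s_i^2$ and $\eta_i-\eta_{i+1}=h_i/s_i$ gives the required energy.

This network has $H+1\le K$ sites and at least $n^m$ winners. After padding, its size is at most $Kmn\le M$, and Theorem 1 applies. ∎

### F. Application

If $f$ is the entropy and $g(v)=-v\log v$, then $\beta F+C$ differs from the DIB objective $H(Z)-\beta I(X;Z)$ by $\beta H(X)$, which does not depend on the partition. If $f$ is instead the Gini index, then $F$ is a constant plus the mean squared error of quantizing the posteriors. The problem is then entropy-constrained quantization in $\mathbb R^{N-1}$. Both problems are often posed with no limit on the number of cells.

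**Corollary 1.** With no limit on the number of cells, the DIB on at most $M$ data points can have $2^{\Omega(M/\log M)}$ phase transitions with four classes, and $2^{\Omega(\sqrt M)}$ with three classes. The same bounds hold for entropy-constrained quantization under squared error in $\mathbb R^3$ and $\mathbb R^2$, respectively.

*Proof.* Take $n=2$, with $K=\lfloor M/(8\log_2M)\rfloor$ in Theorem 2 and $K=\lfloor M/4\rfloor$ in Theorem 3. Since $g$ is steep, Theorem 1 allows the limit $K$ to be removed. ∎

For comparison, $M$ points have only $2^{O(M\log M)}$ partitions in total.

Our results also bear on the $O(M^N)$ hyperplane search stated in [1]. No list of that length, chosen independently of $\beta$, can always contain an optimum. This fails for $N=2$ once $K\ge5$, and for every $N\ge4$ once $K\ge100$. The bounds concern the exact trade-off curve of finely tuned sources. They do not limit algorithms for a single $\beta$, approximate scans, or the typical behavior observed in [7].

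## IV. Conclusion

We counted the optimal partitions met when impurity is traded against a concave output constraint. With four or more classes, the worst-case exponent is $\Theta(NK)$ for every regular objective. Enumerating all hyperplane-separated partitions is therefore optimal for listing the trade-off, up to an absolute constant in the exponent. With three classes the exponent is sublinear in $K$, and with two classes it is exactly $\lceil\log_2K\rceil$. We have not determined the order of the three-class exponent, which lies between $\sqrt K$ and $K/\log\log K$.
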